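\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\title{Exactly-Once Combining and Counting in Near-Linear Time\\
in Point-to-Point Dynamic Networks\\
with Polylogarithmic Stability and an Oblivious Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a dynamic network can account for each of its requests exactly once. The basic example is computing the exact number $n$ of nodes. We show that counting, exact summation, and combining under any commutative and associative operation on $O(\log n)$-bit values take $O(n\log^4 n)$ rounds with high probability. This is optimal up to the polylogarithmic factor. We assume that the network is $T$-interval connected with $T$ a sufficiently large multiple of $\log^2 n$, that the adversary is oblivious, and that a node may send a different $O(\log n)$-bit message on each link. Nodes have identifiers from a known polynomial range, and the degrees and the diameter are arbitrary. With local broadcast and a known degree bound $\Delta$, the result holds with $T$ and the running time multiplied by $\Delta$. For polylogarithmic $T$, the worst-case bounds that we know of in the literature are quadratic up to polylogarithmic factors. Our algorithm avoids all-to-all dissemination. It moves many values at once by handoffs that may be left in doubt when the topology changes, and then resolves all the doubts together in near-linear time.
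\end{abstract}

\section{Introduction}
\label{section:introduction}

Many coordination tasks require that every request take effect exactly once. A counter must include each increment once, a sum must include each input once, and a queue must contain each operation once. In a static network this is achieved by combining the requests along a spanning tree.

In the dynamic network model of Kuhn, Lynch, and Oshman \cite{KLO}, the network is always connected but no tree survives for long. Tasks that tolerate duplicates remain easy: a minimum can be found by flooding in $O(n)$ rounds, and the network size can be approximated in near-linear time against an oblivious adversary. For the \emph{exact} size, the algorithm of \cite{KLO} takes $O(n+n^2/T)$ rounds with $O(\log n)$-bit messages, where $T$ is the number of rounds for which some connected spanning subgraph stays in place. This is the time it takes their algorithm to send every identifier to every node.

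Sharma and Busch \cite{SB} met the same obstacle in distributed queuing and described its cause. An adaptive adversary can trap a request that is never copied. Once a request has been copied, something must stop a second copy from taking effect. Their algorithms therefore let the whole network learn about each request before it is settled, which takes $O(n+nk/T)$ rounds for $k$ concurrent requests. They suggest that the task is as hard as disseminating $k$ tokens.

This raises the question of whether exactly-once behavior requires dissemination. We show that for combining it does not, provided that the adversary is oblivious and neighbors can hold a short conversation.

\paragraph{Contributions:}
Consider a $T$-interval connected network with $T\geq c_0\log^2 n$ for a suitable constant $c_0$, chosen by an oblivious adversary. Suppose each link carries its own $O(\log n)$-bit message per round, and that identifiers come from a known polynomial range. We give a randomized algorithm that combines any $k\leq n$ requests, each exactly once, in $O(n\log^4 n)$ rounds with high probability (Theorems \ref{theorem:combining} and \ref{theorem:counting}). In particular it computes $n$ exactly, which takes $\Omega(n)$ rounds even on a static path. If the nodes know an upper bound on $n$, the algorithm never gives a wrong answer in any always-connected network, and only its running time depends on obliviousness and stability. For local broadcast with a known degree bound $\Delta$, both $T$ and the running time grow by a factor $\Delta$ (Corollary \ref{corollary:broadcast}).

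The algorithm repeatedly reduces the number of nodes that hold a partial result. Each of the $m$ holders floods an offer for about $n/m$ steps, picks a node that replies, and writes a record saying that this node now owns its value. The node that replied does not know whether it was picked, and the adversary may separate it from the holder before the record arrives. There can be $\Theta(m)$ such doubts, and a single unresolved doubt can spoil the sum. Three facts let us resolve all of them quickly.
\begin{enumerate}
\item If $s$ tokens are gossiped for a large multiple of $n$ steps, dissemination may be far from complete. However, at a typical step the number of \emph{different} token sets in the network exceeds one by at most a small fraction of $s$.
\item A holder makes its offer in a random one of about $m$ time windows, and its record later reaches every node that an offer in any later window would have reached. Given any fixed partition of the nodes into $P$ parts, there are then fewer than $P$ windows for which some part hears the offer and contains no copy of the record.
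\item Under strict priorities, the partition defined by the tokens of higher priority is independent of the holder's window. Thus the second fact applies to the partitions produced by the first.
\end{enumerate}
Together these imply that $O(n)$ steps of gossip halve the expected number of unresolved offers, however many there are.

We do not obtain a near-linear algorithm for distributed queuing as defined in \cite{SB}, where the links of the queue must be delivered to the requesting nodes. Section \ref{section:limitation} explains the difference.

\paragraph{Related Work:}
Haeupler and Karger \cite{HKa} used network coding to improve the bounds of \cite{KLO} by a logarithmic factor for $T=1$, and by roughly a factor $T^2$ when the graph changes only every $T$ rounds. For polylogarithmic $T$ their bounds remain $n^2/\mathrm{polylog}\,n$. The algorithms of \cite{KLO,HKa} use local broadcast and tolerate adaptive adversaries, so they need weaker assumptions than ours. Against a strongly adaptive adversary, dissemination by broadcasting uncoded tokens needs nearly quadratic time \cite{Dutta,HKu}. Oblivious adversaries with a separate message on each link were studied by Augustine et al.~\cite{Augustine}. They gave a centralized $\tilde O(n^{3/2})$-round dissemination algorithm and an $\tilde\Omega(n^{3/2})$ lower bound for a natural distributed one.

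Jahja and Yu \cite{JY} and Hou et al.~\cite{Hou} count in sublinear time in $T$-interval connected networks of small diameter. We make no assumption on the diameter. Counting by load balancing works even in anonymous networks \cite{Berenbrink}, but diffusion takes quadratic time on a path. To the best of our knowledge, no near-linear worst-case bound for exact counting was known with short messages and polylogarithmic $T$, even under our assumptions.

Several of our ingredients are known. Neighbors that exchange a sampled element of the symmetric difference of their token sets appear in the Sym-Diff algorithm of Dutta et al.~\cite{Dutta}. That low-priority tokens cannot delay high-priority ones is the basis of pipelined flooding \cite{Topkis,KLO}. Hiding the moment of decision from the adversary is the idea behind the randomized coordinated attack protocol of Varghese and Lynch \cite{VL}. Size estimation by flooding random marks is standard; see \cite{KLO}. Our contribution is the handoff protocol and the proof that all its doubts can be resolved together.

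\paragraph{Outline of Paper:}
Section \ref{section:preliminaries} gives the model, the problem, and two standard tools. Section \ref{section:lower} records the linear lower bound. Section \ref{section:gossip} presents and analyzes the gossip procedure, and Section \ref{section:combining} does the same for the combining algorithm. Section \ref{section:limitation} describes the limits of the method, and Section \ref{section:discussion} concludes.

\section{Preliminaries}
\label{section:preliminaries}

\subsection{Dynamic Network Model}

There is a fixed set $V$ of $n\geq2$ nodes with unique identifiers (UIDs) in $\{1,\ldots,N\}$. We identify a node with its UID. The nodes know $N$, and $N\leq n^{O(1)}$, so $\log N=\Theta(\log n)$. All nodes start together and have private random coins. Local computation and memory are unrestricted.

Round $r$ has a set $E(r)$ of undirected links. Without seeing $E(r)$, each node prepares an $O(\log N)$-bit message for each possible recipient. A message is delivered if and only if the corresponding link is in $E(r)$. We call this \emph{point-to-point} communication. Under \emph{local broadcast}, all messages of a node in one round must be equal. We use point-to-point communication unless stated otherwise.

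\begin{definition}[\cite{KLO}]
The network is \emph{$T$-interval connected} if the graph $\bigl(V,\bigcap_{i=r}^{r+T-1}E(i)\bigr)$ is connected for every $r$.
\end{definition}

An \emph{oblivious} adversary knows the algorithm but fixes the inputs and all the sets $E(r)$ before any coin is tossed. \emph{With high probability} (w.h.p.) means with probability at least $1-N^{-c}$ for an arbitrary fixed $c$. The other constants may depend on $c$.

We often \emph{flood} a minimum, a maximum, or a bitwise OR, meaning that in every round each node broadcasts the aggregate of what it has seen. In a 1-interval connected network, after $r$ rounds the aggregate at each node covers at least $\min\{r+1,n\}$ nodes \cite{KLO}.

\subsection{Combining Problem}

Let $\oplus$ be a commutative and associative operation on a set of $O(\log N)$-bit values. Initially $k\leq n$ nodes each have one request, which carries a value. In the \emph{combining problem}, every node must output the $\oplus$-sum of the $k$ values, or report that $k=0$. Integer summation is a special case, by working modulo a sufficiently large power of two. In the \emph{counting problem}, every node has the value $1$ and must output $n$.

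\subsection{Two Tools}

The first tool comes from two-party communication complexity.

\begin{lemma}[\cite{FRPU,Newman}]
\label{lemma:search}
Two parties with private coins, each holding an $L$-bit string, can find the first position where the strings differ, or learn that they are equal, with error probability at most $\delta$, by exchanging $O(\log(L/\delta))$ bits.
\end{lemma}

The public-coin protocol follows from the noisy binary search of \cite{FRPU}; see also \cite{BR}. Newman's theorem \cite{Newman} removes the public coins within the same bound.

The second tool gives constant-factor estimates. Throughout, $\nu$ denotes a power of two with $n\leq\nu\leq8N$.

\begin{lemma}
\label{lemma:estimate}
In a 1-interval connected network with an oblivious adversary:
\begin{enumerate}
\item[(a)] W.h.p., within $O(n)$ rounds all nodes simultaneously obtain the same power of two $\nu$ with $n\leq\nu\leq8n$.
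\item[(b)] Given $\nu$ and a set of $m\geq1$ marked nodes, in $O(\nu\log N)$ rounds all nodes obtain the same power of two $M\leq8\nu$. W.h.p., $m\leq M\leq8m$.
\end{enumerate}
In (b), the nodes agree on $M$ in every execution and against any adversary.
\end{lemma}

\begin{proof}
For (a), test $q=1,2,4,\ldots$ in turn. Each node draws $\Theta(\log N)$ independent bits, each equal to $1$ with probability $1/q$. The nodes flood the bitwise OR for $q$ rounds. A node accepts $q$ if fewer than half of its resulting bits are $1$.

If $q\leq n$, each node covers a fixed set of at least $q$ nodes. Each of its bits is then $1$ with probability at least $1-1/e$, and by a Chernoff bound all nodes reject w.h.p. If $q>n$, all nodes have the same bits and decide alike. If $q\geq4n$, each bit is $1$ with probability at most $1/4$, and they accept w.h.p. Let $\nu$ be the first accepted value.

For (b), only marked nodes draw bits, and every flood lasts $\nu$ rounds, so all nodes always see the same result. Test all powers of two up to $8\nu$. Let $M$ be the least accepted value, or $8\nu$ if there is none. The same estimates apply with $m$ in place of $n$.
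\end{proof}

\section{A Simple Lower Bound}
\label{section:lower}

The following standard observation shows that counting needs $\Omega(n)$ rounds for every $T$.

\begin{observation}
\label{observation:lower}
Let $N>n$. Suppose that on the static path $1,2,\ldots,n$, an algorithm makes node $1$ output $n$ within $n-1$ rounds with probability greater than $1/2$. Then it errs with probability greater than $1/2$ on the static path $1,2,\ldots,n+1$.
\end{observation}

\begin{proof}
Node $n+1$ is at distance $n$ from node $1$. Hence the first $n-1$ rounds of node $1$ have the same distribution on both paths.
\end{proof}

\section{Gossip with Strict Priorities}
\label{section:gossip}

We now describe the gossip procedure used by the combining algorithm. It is not required to deliver all tokens to all nodes. Its purpose is to make most neighbors agree, in such a way that no token influences a token of higher priority.

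Rounds are grouped into \emph{steps} of $\Theta(\log^2N)$ rounds, and $T$ is assumed to be at least the length of a step. For each step $t$ we fix, for the analysis, a spanning tree $\cT_t$ whose links are present throughout the step. The tree depends only on the graph sequence.

In the first round of a step, nodes broadcast their UIDs. A link is \emph{live} if it has been present in every round of the step so far. Nodes send a message on every live link in every round, so both endpoints know whether a link is still live. A subroutine on a link has no effect if the link dies before the subroutine ends.

A \emph{token} consists of a key and $O(\log N)$ bits of content, and all copies with the same key have the same content. A \emph{key} is a pair $(v,a)$, where $v$ is a UID and $a\in\{0,1\}$. Keys are ordered lexicographically, and smaller keys have higher priority. Let $K_u$ be the set of keys held by node $u$, and let $K_u^{<v}$ be the subset with first coordinate less than $v$.

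The basic operation is an \emph{exchange} (Algorithm \ref{algorithm:exchange}). Let $\ell=\lceil\log_2 8N\rceil$. Each link uses a fresh pairwise independent hash function $h$ from keys to uniform strings in $\{0,1\}^{\ell}$, which is described by $O(\log N)$ bits. Let $S_j(h)$ be the set of keys whose hash begins with $j$ zeros. Note that $S_0(h)$ contains all keys.

\begin{algorithm}[t]
\small
\ForEach{live link $\{u,x\}$, in parallel}{
 the endpoint with the smaller UID draws $h$ and sends it to the other\;
 \For{$j=0,\ldots,\ell$, in parallel}{
  find the least key of $(K_u\mathbin{\triangle}K_x)\cap S_j(h)$, if there is one\;
  if $u$ holds this key, send its token to $x$\;
 }
}
add the keys of all received tokens to $K_u$\;
\caption{One exchange, as run by node $u$}
\label{algorithm:exchange}
\end{algorithm}

Each search uses Lemma \ref{lemma:search} with polynomially small error. The $\ell+1$ searches on a link run together, each sending one bit per round. At most $\ell+1$ tokens are then sent. Hence an exchange takes $O(\log N)$ rounds. Until the proof of Theorem \ref{theorem:combining}, the running time analysis assumes that every search gives the right answer.

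A step contains $J=\Theta(\log N)$ exchanges, followed by $O(\log N)$ rounds reserved for Section \ref{section:combining}. After any exchange a node may insert further tokens of its own. No token is deleted during a step. The \emph{checkpoint} of a step is the moment at which its last exchange begins.

\subsection{Analysis}

\paragraph{Priorities:}
Smaller keys evolve as though larger keys did not exist.

\begin{lemma}
\label{lemma:priority}
For every $v$, the sets $(K_u^{<v})_{u\in V}$ after an exchange are determined by those sets before the exchange, the graph sequence, and the hash functions.
\end{lemma}

\begin{proof}
Fix a link $\{u,x\}$ and an index $j$. If $(K_u^{<v}\mathbin{\triangle}K_x^{<v})\cap S_j(h)$ is nonempty, its least key is the one transferred. Otherwise no key with first coordinate less than $v$ is transferred.
\end{proof}

\paragraph{Progress:}
Let $d_t$ be the number of links of $\cT_t$ whose endpoints have different key sets at the checkpoint of step $t$. Let $g_t$ be the increase of $\sum_u|K_u|$ during step $t$. We charge disagreement to growth. Some care is needed because many neighbors may send the same token to one node.

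\begin{lemma}
\label{lemma:disagree}
Let $\varepsilon=N^{-c}$ for any constant $c\geq10$. For a suitable $J=\Theta(\log N)$, and any state at the start of step $t$,
\[
\E[d_t]\leq2\,\E[g_t]+\varepsilon .
\]
\end{lemma}

\begin{proof}
Root $\cT_t$ arbitrarily. Let $x$ be a node with parent $p$. Say that $x$ is \emph{paid} when $K_x$ grows, or when $p$ receives a new key from $x$ that it receives over no other link in the same exchange. Each addition of a key to a set pays at most two nodes. So at most $2g_t$ nodes are paid during the step.

Let $W_i$ be $|K_x\setminus K_p|$ at the start of exchange $i$ if $x$ has not yet been paid in this step, and let $W_i=0$ otherwise. While $x$ is unpaid, $K_x$ is fixed and $K_p$ can only grow. Hence $W_{i+1}\leq W_i$. We claim that, given the execution up to exchange $i$,
\begin{equation}
\label{equation:decay}
\E[W_{i+1}]\leq\tfrac{15}{16}W_i .
\end{equation}

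Suppose $W_i>0$. Condition also on the hash functions of all links other than $\{x,p\}$ in this exchange. They determine the set $U\subseteq K_x\setminus K_p$ of keys that $p$ receives over other links. If $|U|\geq W_i/2$, then $W_{i+1}\leq W_i/2$.

Otherwise let $D=K_x\mathbin{\triangle}K_p$, so that $|D\setminus U|\geq|D|/2$. Transferring any key of $D\setminus U$ over $\{x,p\}$ pays $x$. Choose $j$ with $2|D|\leq2^j<4|D|$. Since $|D|\leq2N$, we have $j\leq\ell$. By pairwise independence, a given key of $D$ is the only element of $D\cap S_j(h)$ with probability at least
\[
2^{-j}\bigl(1-|D|2^{-j}\bigr)\geq\frac1{8|D|}.
\]
In that event the key is transferred, and these events are disjoint for different keys. So $x$ is paid, and $W_{i+1}=0$, with probability at least $1/16$. This proves \eqref{equation:decay}.

It follows that $W_J=0$ for every non-root node $x$, except with probability at most $2N^2(15/16)^{J-1}$. Choose $J$ so that this is at most $\varepsilon/N$.

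Suppose that $W_J=0$ for every such $x$, and consider a node $x$ that disagrees with its parent $p$ at the checkpoint. Either $x$ has been paid already, or $K_x\subsetneq K_p$. In the second case the search with $j=0$ in the last exchange gives $x$ a new key, so $x$ is paid then. Therefore $d_t\leq2g_t$. In the exceptional event we use $d_t\leq N$.
\end{proof}

\section{Combining in Briefly Stable Graphs}
\label{section:combining}

In this section the nodes know $\nu$; we remove this assumption at the end. A \emph{holder} is a node that currently owns a value. Initially the holders are the requesting nodes. Algorithm \ref{algorithm:combine} works in \emph{cycles} until at most one holder remains, which the nodes test by flooding the least and greatest UID of a holder for $\nu$ rounds.

Consider a cycle that starts with $m\geq2$ holders. The nodes compute an estimate $M$ of $m$ by Lemma \ref{lemma:estimate}(b), and set
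\[
\tau=512\nu/M .
\]
This is an integer, and $\tau\geq64$. Independently, each holder becomes a \emph{receiver} with probability $1/2$, and each other node becomes a receiver with probability $4/\tau$. Holders that are not receivers are \emph{senders}. The cycle then has an offer phase and a resolution phase.

\begin{algorithm}[t]
\small
\While{there are at least two holders}{
 compute $M$ and $\tau$, and decide whether $u$ is a receiver\;
 if $u$ is a holder, draw $w_u$ uniformly from $\{1,\ldots,M\}$\;
 \BlankLine
 \textbf{Offer phase:} $K_u\leftarrow\emptyset$\;
 \For{$w=1,\ldots,M$}{
  if $u$ is a holder and $w=w_u$, create the offer of $u$\;
  \For{$\tau$ steps}{
   run $J$ exchanges\;
   forward each current offer, of a holder $v$, on the links that are free for $v$\;
   if $u$ is a receiver, create a reply to each current offer that it knows\;
   send one known reply per current offer on all live links\;
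  }
  if $u$ is a holder and $w=w_u$, write the record of $u$ and insert its key $(u,1)$\;
 }
 archive all records held\;
 \BlankLine
 \textbf{Resolution phase:}\\
 \While{some node is waiting}{
  $K_u\leftarrow\{(v,0): u\text{ waits for }v\}$\;
  gossip for $16\nu$ steps, answering queries from the archive after every exchange\;
  archive all records received\;
 }
 take over the value in each record that names $u$, and combine all values owned\;
}
if there is a holder, flood its value and output it; otherwise report $k=0$\;
\caption{Combining, as run by node $u$}
\label{algorithm:combine}
\end{algorithm}

The \emph{offer phase} consists of $M$ \emph{windows} of $\tau$ steps each. Every holder $v$, whether sender or receiver, picks an independent uniform window $w_v$ and issues an offer at its start. A live link $\{x,y\}$ is \emph{free for $v$} in a step if $K_x^{<v}=K_y^{<v}$ at the checkpoint. Its endpoints know whether this holds, because the last exchange reveals their least differing key.

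The reserved rounds of a step have two parts. In the first, every node that already knows the offer of $v$ sends it over the links that are free for $v$. Thus the offer advances one hop per step. A receiver $y$ that knows the offer creates the \emph{reply} $(v,y)$. In the second part, every node that knows a reply to $v$ sends one such reply over all live links. Offers and replies are not tokens of the gossip, and they are forwarded only until their window ends. A node forwards at most $\Theta(\log N)$ offers and replies per step and omits any excess. Until the proof of Theorem \ref{theorem:combining}, the running time analysis ignores this cap.

At the end of window $w_v$, holder $v$ writes its \emph{record}, a token with key $(v,1)$. If $v$ is a sender and knows a reply, it chooses one reply $(v,y)$, puts $y$ and its own value in the record, and stops being a holder. Otherwise the record is empty. The record takes part in the gossip for the rest of the phase. When the phase ends, each node puts the records that it holds in an \emph{archive}.

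A node \emph{waits for $v$} if it received the offer of $v$ and its archive lacks the record of $v$. We call $v$ \emph{pending} if some node waits for it. The \emph{resolution phase} consists of \emph{passes}. Before each pass, the nodes test whether anyone is waiting by flooding an OR for $\nu$ rounds.

A pass is a new gossip of $16\nu$ steps. Each node starts with only a \emph{query}, of key $(v,0)$, for each $v$ for which it waits. Whenever a node holds $(v,0)$ and has the record of $v$ in its archive, it immediately inserts that record into the gossip. Thus a pass with $s$ pending holders involves at most $2s$ keys. Records received during the pass are archived at its end.

When no node is waiting, each node takes over the values in the records that name it and combines them with its own value, if it has one. All offers, tokens, and archives are then erased.

\subsection{Analysis}

\paragraph{Correctness:}
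Exactly-once behavior does not depend on the random choices.

\begin{lemma}
\label{lemma:safety}
In any 1-interval connected execution, at the start of each cycle the requests are partitioned among the holders, and the value of each holder is the $\oplus$-sum of its part. Consequently every output is correct. This holds even if searches err or offers and replies are omitted.
\end{lemma}

\begin{proof}
All floods last $\nu\geq n$ rounds, so the nodes agree on $M$ and on every test. Each holder writes one record, and records are copied unchanged. A holder gives up its value exactly when its record names a node $y$. That node replied, so it received the offer. The resolution phase therefore cannot end before $y$ has the record. Then $y$ takes over the value once, and no other node does. The claim follows by induction on the cycles.
\end{proof}

\paragraph{Independence:}
For the next five lemmas, assume an oblivious adversary and fix the execution up to the computation of $M$ in some cycle. Suppose that $2\leq m\leq M\leq8m$. The word ``holder'' refers to the $m$ holders at the start of this cycle. The graphs of all later rounds are fixed. For the analysis, passes continue with empty key sets after nothing is pending, so the $j$th pass always exists and occupies fixed rounds.

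Regard the hash functions of all pairs of nodes, for all exchanges of the cycle, as drawn in advance. For a holder $v$, let $\cF_v$ consist of these hash functions and the windows $w_u$ of the holders $u<v$. The window $w_v$ is uniform and independent of $\cF_v$.

\begin{lemma}
\label{lemma:independence}
The sets $K_x^{<v}$, for all nodes $x$ and at all times in both phases, are determined by $\cF_v$. Moreover, the full key sets and the spread of the offers do not depend on which nodes are receivers.
\end{lemma}

\begin{proof}
We use induction on time, including in the hypothesis the sets of nodes that have received the offer of $u$ or archived the record of $u$, for each holder $u<v$.

Exchanges preserve the hypothesis by Lemma \ref{lemma:priority}. In the offer phase, the key $(u,1)$ is inserted at a time determined by $w_u$. The offer of $u$ starts at a time determined by $w_u$ and uses links determined by the sets $K_x^{<u}$. In a pass, the initial locations of $(u,0)$ depend only on who received the offer of $u$ and who archived its record. Insertions of $(u,1)$ depend only on these archives and on the locations of $(u,0)$. This proves the first claim.

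Every holder issues an offer and writes a record. The choice of receivers affects only the replies and the contents of the records, which proves the second claim.
\end{proof}

We next describe where the offer of $v$ would go in each window, including those that $v$ does not choose. Fix a holder $v$ and a window $w$, and number the steps of the window $1,\ldots,\tau$. Let $G_i^v$ consist of the links that are free for $v$ in step $i$ and stay live while offers are sent. Put $F_0=\{v\}$, and let $F_i$ consist of $F_{i-1}$ and its neighbors in $G_i^v$. Define
\[
R(v,w)=F_\tau .
\]
By Lemma \ref{lemma:independence}, all the sets $R(v,1),\ldots,R(v,M)$ are determined by $\cF_v$. The actual offer reaches exactly $R(v,w_v)$.

\begin{lemma}
\label{lemma:later}
For every $w>w_v$, every node of $R(v,w)$ has the record of $v$ in its archive at the end of the offer phase.
\end{lemma}

\begin{proof}
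We show that every node of $F_i$ holds the record after step $i$ of window $w$. For $i=0$, node $v$ has written the record before the window begins.

Let $z\in F_{i-1}$, and let $\{z,y\}$ be a link of $G_i^v$. At the checkpoint, $z$ holds $(v,1)$ and $K_z^{<v}=K_y^{<v}$. There are no queries in the offer phase. So either $y$ holds $(v,1)$ already, or this is the least key on which $z$ and $y$ differ. In the latter case the last exchange transfers it.
\end{proof}

\paragraph{Resolving the Doubts:}
The next lemma is the main step of the proof.

\begin{lemma}
\label{lemma:resolve}
Let $s_j$ be the number of pending holders after $j$ passes. Then
\[
\E[s_{j+1}]\leq\tfrac12\,\E[s_j]+2\varepsilon .
\]
Hence w.h.p.\ the resolution phase ends after $O(\log N)$ passes.
\end{lemma}

\begin{proof}
Fix a step $t$ of pass $j+1$ and consider its checkpoint. Let $\Pi$ be the partition of $V$ by equality of the sets $K_x$. For a holder $v$, let $\Pi^v$ be the coarser partition by equality of the sets $K_x^{<v}$. Removing the $d_t$ disagreeing links from $\cT_t$ leaves $d_t+1$ components, and $K_x$ is constant on each. Therefore
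\begin{equation}
\label{equation:parts}
|\Pi^v|\leq|\Pi|\leq d_t+1 .
\end{equation}
We identify two ways in which a holder can remain pending.

Say that $v$ \emph{splits} if two nodes in one part of $\Pi^v$ differ on the key $(v,0)$ or on the key $(v,1)$. Start from the partition with one part, and refine it by the keys of each holder in increasing order. The result is $\Pi$, and every holder that splits increases the number of parts. By \eqref{equation:parts}, at most $d_t$ holders split.

Say that a window $w$ is \emph{bad for $v$} if some part of $\Pi^v$ does not contain $v$, meets $R(v,w)$, and meets no $R(v,w')$ with $w'>w$. A part can make only one window bad, namely the last $w$ for which it meets $R(v,w)$. So at most $|\Pi^v|-1$ windows are bad for $v$. By Lemma \ref{lemma:independence}, the set of bad windows is determined by $\cF_v$, and $w_v$ is independent of it. Thus
\[
\Pr[w_v\text{ is bad for }v]\leq\frac{\E[|\Pi^v|-1]}{M}\leq\frac{\E[d_t]}{M}.
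\]
This probability is not conditioned on $v$ being pending. Since $m\leq M$, the expected number of holders that chose a bad window is at most $\E[d_t]$.

Now suppose that $v$ does not split and that $w_v$ is not bad for $v$. Let $y$ be a node that waits for $v$ at the start of the pass. Then $y\in R(v,w_v)$, so the part of $\Pi^v$ containing $y$ has a node $z$ that equals $v$ or lies in $R(v,w')$ for some $w'>w_v$. By Lemma \ref{lemma:later}, the archive of $z$ contains the record of $v$. Node $y$ holds the query $(v,0)$. Since $v$ does not split, $z$ holds this query too, and has therefore inserted $(v,1)$. Again since $v$ does not split, $y$ holds $(v,1)$. This applies to every waiting $y$, so $v$ is not pending after the pass.

We have shown that $\E[s_{j+1}]\leq2\E[d_t]$ for every step $t$ of the pass. The pass involves at most $2s_j$ keys, so $\sum_tg_t\leq2\nu s_j$. Averaging over its $16\nu$ steps and applying Lemma \ref{lemma:disagree} gives
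\[
\E[s_{j+1}]\leq2\left(\frac{2\cdot2\nu\,\E[s_j]}{16\nu}+\varepsilon\right)=\tfrac12\,\E[s_j]+2\varepsilon .
\]
Finally, $\Pr[s_j>0]\leq\E[s_j]\leq2^{-j}N+4\varepsilon$.
\end{proof}

\paragraph{Progress:}
It remains to show that many senders get a reply, although their offers use only free links and last only $\tau$ steps.

For a step $t$ of the offer phase, let $\cT_t^v$ be the forest of links of $\cT_t$ that are free for $v$. Call $v$ \emph{lonely} in this step if its component in $\cT_t^v$ contains no other holder. Call a window \emph{useful for $v$} if $v$ is lonely in at most half of its steps. The useful windows are determined by $\cF_v$.

Fix $v$ and $w$, and again number the steps of the window $1,\ldots,\tau$. Put $B_{\tau+1}=\{v\}$, and let $B_i$ consist of $B_{i+1}$ and its neighbors in $\cT_i$. If a node of $B_i$ knows a reply to $v$ just before replies are sent in step $i$, then $v$ knows a reply at the end of the window. Define
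\[
Y(v,w)=\bigcup_{i=1}^{\tau}(F_i\cap B_i).
\]
In each step offers are sent before replies. So $v$ gets a reply whenever $Y(v,w_v)$ contains a receiver.

\begin{lemma}
\label{lemma:roundtrip}
If $w$ is useful for $v$, then $Y(v,w)\setminus\{v\}$ contains a holder or has at least $\tau/4$ nodes.
\end{lemma}

\begin{proof}
Suppose that $v$ is the only holder in $Y(v,w)$. The sets $F_i$ increase with $i$ and the sets $B_i$ decrease. Hence $Z_i=F_{i-1}\cap B_{i+1}$ is a subset of $Y(v,w)$, and it contains $v$.

Consider a step $i$ in which $v$ is not lonely. Its component in $\cT_i^v$ contains another holder, which lies outside $Z_i$. So $\cT_i^v$ has a link $\{z,y\}$ with $z\in Z_i$ and $y\notin Z_i$. This link belongs to both $G_i^v$ and $\cT_i$, which gives $y\in F_i\cap B_i$. Since $y\notin Z_i$, we have $y\neq v$, and
\[
y\in F_i\setminus F_{i-1}\quad\text{or}\quad y\in B_i\setminus B_{i+1}.
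\]
For a fixed $y$, each alternative holds for at most one $i$. There are at least $\tau/2$ steps in which $v$ is not lonely, so we obtain at least $\tau/4$ distinct nodes $y$.
\end{proof}

\begin{lemma}
\label{lemma:progress}
The expected number of holders after the cycle is at most $5m/6$.
\end{lemma}

\begin{proof}
In step $t$ of the offer phase, the links of $\cT_t$ whose endpoints have equal key sets form a forest with $d_t+1$ components. This forest is contained in $\cT_t^v$ for every $v$. So different lonely holders lie in different components of it. If $d_t=0$, no holder is lonely, because $m\geq2$. In either case at most $2d_t$ holders are lonely.

The phase has $m$ keys and $M\tau=512\nu$ steps. By Lemma \ref{lemma:disagree},
\[
\E\Bigl[\sum_td_t\Bigr]\leq2\nu m+512\nu\varepsilon\leq3\nu m .
\]
A window that is not useful for $v$ has more than $\tau/2$ steps in which $v$ is lonely. The expected number of such pairs $(v,w)$ is therefore at most $12\nu m/\tau$. Since $w_v$ is independent of $\cF_v$,
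\[
\sum_v\Pr[w_v\text{ is not useful for }v]\leq\frac{12\nu m}{\tau M}=\frac{3m}{128}.
\]

Condition on all hash functions and windows. This fixes the sets $Y(v,w_v)$ and leaves the choice of receivers independent. Suppose $w_v$ is useful for $v$. By Lemma \ref{lemma:roundtrip}, the set $Y(v,w_v)\setminus\{v\}$ contains a receiver with probability at least
\[
\min\bigl\{\tfrac12,\;1-(1-4/\tau)^{\tau/4}\bigr\}=\tfrac12 .
\]
Independently, $v$ is a sender with probability $1/2$. So $v$ gives up its value with probability at least $1/4$. A sender takes over no value in this cycle.

A node can become a new holder only if it is a receiver. The expected number of receivers that were not holders is at most $4\nu/\tau=M/128\leq m/16$. Hence the expected number of holders after the cycle is at most
\[
m-\frac14\cdot\frac{125m}{128}+\frac m{16}=\frac{419m}{512}\leq\frac{5m}6 .\qedhere
\]
\end{proof}

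\paragraph{Complexity with a Known Size Bound:}
We now put the cycles together.

\begin{theorem}
\label{theorem:combining}
There is a constant $c_0$ for which the following holds with point-to-point messages of $O(\log N)$ bits. Suppose the nodes know a power of two $\nu$ with $n\leq\nu\leq8N$.
\begin{enumerate}
\item[(a)] In a 1-interval connected network with any adversary, every output of Algorithm \ref{algorithm:combine} is correct.
\item[(b)] If the adversary is oblivious and the network is $T$-interval connected with $T\geq c_0\log^2N$, then w.h.p.\ all nodes output and halt within $O(\nu\log^4N)$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{lemma:safety}. For (b), we may assume $k\geq2$. First consider the ideal execution, in which searches never err and there is no cap on offers and replies.

Call a cycle \emph{normal} if $m\leq M\leq8m$. Given the past, each cycle is normal w.h.p., by Lemma \ref{lemma:estimate}. Let $X_i$ be the number of holders after $i$ cycles, minus one. Set $X_i=0$ if the algorithm has halted earlier or one of these cycles was not normal. Lemma \ref{lemma:progress} gives $\E[X_{i+1}]\leq\frac56\E[X_i]$, so $\Pr[X_i>0]\leq(5/6)^iN$. Hence w.h.p.\ there are $O(\log N)$ cycles and all are normal.

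By Lemma \ref{lemma:resolve}, w.h.p.\ each of these cycles has $O(\log N)$ passes. The offer phase and each pass take $O(\nu)$ steps of $O(\log^2N)$ rounds. The estimate and the tests take $O(\nu\log N)$ rounds per cycle. The total is $O(\nu\log^4N)$ rounds.

In a normal cycle, $m\leq M$ holders choose independently among $M$ windows. By a Chernoff bound, w.h.p.\ no window has more than $O(\log N)$ offers, so a suitable cap is never exceeded. Within the time bound there are polynomially many searches. Taking $\delta$ to be a small enough inverse polynomial in Lemma \ref{lemma:search}, w.h.p.\ none errs. The real execution coincides with the ideal one until a search errs or the cap is exceeded, which proves (b).
\end{proof}

\paragraph{Complexity with Unknown Size:}
Estimating $n$ first gives the main result.

\begin{theorem}
\label{theorem:counting}
Consider a $T$-interval connected network with $T\geq c_0\log^2N$, an oblivious adversary, and point-to-point messages of $O(\log n)$ bits. Suppose the nodes know only the UID range $N\leq n^{O(1)}$. Then combining, and in particular exact counting and exact summation of $O(\log n)$-bit integers, can be solved w.h.p.\ in $O(n\log^4n)$ rounds.
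\end{theorem}

\begin{proof}
Compute $\nu\in[n,8n]$ by Lemma \ref{lemma:estimate}(a), and apply Theorem \ref{theorem:combining} with fresh coins.
\end{proof}

By Observation \ref{observation:lower}, the bound for counting is optimal up to a factor $O(\log^4n)$. Under the same assumptions, binary search with $O(\log n)$ sums finds the exact median, or any other order statistic, of $O(\log n)$-bit inputs in $O(n\log^5n)$ rounds w.h.p.

\paragraph{Complexity under Local Broadcast:}
For small degrees, separate messages on links are unnecessary.

\begin{corollary}
\label{corollary:broadcast}
Suppose that nodes use local broadcast with $O(\log n)$-bit messages, know $N\leq n^{O(1)}$, and know a bound $\Delta$ on the degree in every round. If the adversary is oblivious and the network is $T$-interval connected with $T\geq c_0\Delta\log^2N$, then combining and exact counting can be solved w.h.p.\ in $O(\Delta n\log^4n)$ rounds.
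\end{corollary}

\begin{proof}
The floods and the first round of each step already use local broadcast. In every other round a node has at most $\Delta$ live links. Replace such a round by $\Delta$ rounds in which the node broadcasts its messages one at a time, labeled with sender and recipient, and padded with dummy messages. A link stays live if it is present in all $\Delta$ rounds, which both endpoints observe. A step still fits in $T$ rounds, and the live links still depend only on the graph sequence. The analysis is unchanged.
\end{proof}

\section{Limitations of the Method}
\label{section:limitation}

The assumptions enter at specific points. Obliviousness is needed for Lemma \ref{lemma:independence}. An adversary that sees $w_v$ can choose the later graphs as a function of it, and the bound on the probability of a bad window then fails.

Stability and point-to-point messages let every pair of neighbors find its \emph{least} differing key. Finding an arbitrary or a random differing key would not suffice for our proof. The tokens of $v$ could then change the movement of smaller keys, and $\Pi^v$ could depend on $w_v$.

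Finally, a handoff moves a value to some node that happened to reply. It cannot deliver a value to a prescribed node, and this matters for queuing. The algorithm never inspects the values, so a value may be a segment of a queue, represented by the UIDs of its first and last requests. A node that combines two segments concatenates them and stores the new link. Under the assumptions of Theorem \ref{theorem:counting}, this builds all $k-1$ links of a single queue in $O(n\log^4n)$ rounds w.h.p., with every request appearing exactly once. However, the links are stored at the nodes that did the combining. The queuing problem of \cite{SB} requires them at the requesting nodes, and we do not know how to deliver them there in near-linear time.

\section{Discussion}
\label{section:discussion}

With point-to-point messages, polylogarithmic stability, and an oblivious adversary, exact counting and summation cost only a polylogarithmic factor more than flooding one token in the worst case. The algorithm does not need the whole network to learn the fate of each request. It suffices that every node in doubt can obtain the answer from some node that has it, and a random decision time makes this possible for all requests together.

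The main open question is whether exact counting takes near-linear time under local broadcast with unbounded degrees, for $T=1$, or against an adaptive adversary. A second question is whether queuing itself takes near-linear time under our assumptions. Any polynomial gap above linear time would have to come from delivering the links, since building them does not require one.

\end{document}
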